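# A short proof of the generalization bound for logistic regression with Markov sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian, Xiao and Hu stated an error bound and a learning rate for regularized kernel logistic regression on a uniformly ergodic Markov chain. Assuming bounded log-odds and polynomial entropy, we give an elementary, self-contained proof of the error bound for a stationary chain and a ball containing the estimator. The published constants are kept whenever the Doeblin condition has lag one or mass at most 3/4. This can always be arranged, and some such proviso is necessary. Under their approximation condition, convexity then gives their exponent for the excess logistic risk. For the misclassification error their rate is false, even for independent samples. We prove it with half the exponent and show that this is best possible.

**Keywords:** logistic regression model; uniformly ergodic Markov chain; Doeblin condition; generalization ability; learning rate

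## 1. Introduction

Logistic regression is a standard classifier, and its generalization theory is well developed for independent and identically distributed (i.i.d.) samples [1, 2]. Qian, Xiao and Hu [3] considered samples from a uniformly ergodic Markov chain (ueMC). Their Theorem 1 bounds the excess logistic risk, and their Theorem 2 states a rate for the misclassification error. They start from a concentration inequality quoted from Xu et al. [4], of the kind proved by Samson [5]. They turn it into two relative deviation bounds and then solve an equation for the confidence level. For the rate they refer again to [4].

Other routes to such bounds also begin with a separate concentration theorem. Steinwart and Christmann [6] and Hang et al. [7] derived oracle inequalities for dependent samples from Bernstein-type inequalities. For Markov chains, Paulin [8] and Jiang et al. [9] proved such inequalities by perturbation theory, and Zhu [10] by resolvent estimates. León and Perron [11] and Miasojedow [12] developed an operator method for Hoeffding's inequality. Kachaiev [13] recently shortened that method with a weighted Cauchy–Schwarz inequality.

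We prove Theorem 1 of [3] without quoting any concentration theorem. Two applications of Cauchy–Schwarz show that the condition $E[1/(1-h)]\le1$ bounds an exponential moment of $\sum_i h(Z_i)$ by one. A shifted multiple of the excess logistic loss meets this condition because that loss is a log-likelihood ratio. Markov's inequality, used once, then gives the error bound, with no relative deviations and no equation to solve. The argument also closes two gaps in [3]: an inequality for nonnegative functions is applied there to an excess loss that changes sign, and the error of passing to a finite net is omitted.

Theorem 2 of [3] cannot be proved as printed. It relies on inequality (3.1) of that paper, which holds for the hinge loss but fails for the logistic loss. We disprove the printed rate for every value of its two parameters and prove the optimal replacement.

The individual devices have precedents. Lemma 1 is a variant of Kachaiev's criterion [13, (19)–(20)], the closest earlier argument, combined with Hoeffding's splitting into residue classes [14]. The passage from a likelihood ratio to a second-moment bound is known [15], as is adding exponential bounds by convexity [16]. The Gaussian shift used to preserve one numerical constant comes from PAC-Bayesian analysis [17]. Localization along a segment is standard for convex losses [18], and the square-root comparison of risks is due to Zhang [1]. Our contribution is the direct route from the Doeblin condition to the error bound, together with the counterexamples.

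Section 2 fixes the setting. Section 3 contains the proofs, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Logistic regression model

Let $\mathcal X$ be a compact metric space, and let $(X,Y)$ have distribution $\varphi$ on $\mathcal Z=\mathcal X\times\{0,1\}$. Write $\varphi(w)=\int w\,d\varphi$, $\eta(x)=\Pr(Y=1\mid X=x)$ and $\sigma(v)=1/(1+e^{-v})$. The logistic loss
$$\ell(f,z)=\ln(1+e^{f(x)})-yf(x),\qquad z=(x,y),$$
is convex and 1-Lipschitz in $f(x)$. The number $e^{-\ell(f,z)}$ is the probability of $y$ under the Bernoulli law with mean $\sigma(f(x))$. For a sample $Z_i=(X_i,Y_i)$, $1\le i\le m$, put
$$\mathcal E(f)=\varphi(\ell(f,\cdot)),\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m\ell(f,Z_i).$$

The target is the log-odds $f_\varphi=\ln(\eta/(1-\eta))$, and we assume $|f_\varphi|\le B$ throughout. In [3] this symbol is introduced as the regression function. However, the argument there requires it to minimize $\mathcal E$ and to have the Bayes rule as its sign, which forces the present definition.

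Set $D(f)=\mathcal E(f)-\mathcal E(f_\varphi)$ and $D_z(f)=\mathcal E_z(f)-\mathcal E_z(f_\varphi)$. Since $D(f)$ is a mean Kullback–Leibler divergence between Bernoulli laws, Pinsker's inequality gives
$$D(f)\ge2E\big(\eta(X)-\sigma(f(X))\big)^2\ge0.\tag{2.1}$$
Let $\operatorname{sgn}(f)=\mathbf 1\{f\ge0\}$, let $\mathcal R$ denote the misclassification error, and let $f_c=\operatorname{sgn}(f_\varphi)$ be the Bayes rule.

Let $\mathcal H_K$ be a reproducing kernel Hilbert space of measurable functions, with norm $\|\cdot\|$ and $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Then $\|f\|_\infty\le\kappa\|f\|$. For $\lambda>0$ define
$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_z(f)+\lambda\|f\|^2\},\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\{\mathcal E(f)+\lambda\|f\|^2\},$$
and $R_\lambda=D(f_\lambda)+\lambda\|f_\lambda\|^2$. Comparison with $f=0$ gives
$$\lambda\|f_{z,\lambda}\|^2\le\ln2,\qquad \lambda\|f_\lambda\|^2\le R_\lambda\le\ln2.\tag{2.2}$$

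### 2.2. Uniformly ergodic Markov chains

Let $\{Z_i\}$ have transition kernel $P$ and invariant distribution $\varphi$. We use uniform ergodicity in its equivalent Doeblin form [19, Theorem 16.0.2].

**Definition 1.** *The chain is a ueMC if there are an integer $t\ge1$ and a measure $\mu$ of mass $\mu_0>0$ such that $P^t(z,\cdot)\ge\mu$ for all $z$. We write $\beta_1=1-\mu_0$ and $\tau=t/\mu_0$.*

We assume $Z_1\sim\varphi$ until Corollary 1, which treats other initial distributions.

The mixing constant in Theorem 1 of [3] satisfies
$$\|\Gamma_0\|^2:=\frac{\sqrt2}{1-\beta_1^{1/(2t)}}\ \ge\ \sqrt2\,\tau\qquad\text{if }t=1\text{ or }\mu_0\le\tfrac34.\tag{2.3}$$
Indeed, $1-\sqrt{\beta_1}\le\mu_0$ always, and $t(1-\beta_1^{1/(2t)})\le\frac12\ln(1/\beta_1)\le\mu_0$ when $\mu_0\le3/4$. Every ueMC meets the proviso after $\mu$ is scaled down. Section 4.2 shows that it cannot simply be dropped.

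## 3. Bounds of generalization ability

### 3.1. Error decomposition

**Definition 2.** *Let $\mathcal B_U=\{f\in\mathcal H_K:\|f\|\le U\}$. Let $\mathcal N(r)$ be the least number of sup-norm balls of radius $r$, with measurable centres, that cover $\mathcal B_1$. The space has complexity index $s>0$, with constant $C_s$, if $\ln\mathcal N(r)\le C_sr^{-s}$ for all $r>0$.*

Call $f\in\mathcal H_K$ *admissible* if
$$\mathcal E_z(f)+\lambda\|f\|^2\le\mathcal E_z(f_\lambda)+\lambda\|f_\lambda\|^2.$$
The admissible functions form a convex set containing $f_\lambda$ and $f_{z,\lambda}$. Define the sample errors
$$S_1(f)=D(f)-2D_z(f),\qquad S_2(f)=2D_z(f)-3D(f).$$

**Proposition 1.** *Every admissible $f$ satisfies*
$$D(f)+2\lambda\|f\|^2\le3R_\lambda+S_1(f)+S_2(f_\lambda).$$

*Proof.* The left side equals $S_1(f)+2(D_z(f)+\lambda\|f\|^2)$. By admissibility, this is at most $S_1(f)+S_2(f_\lambda)+3D(f_\lambda)+2\lambda\|f_\lambda\|^2$. □

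### 3.2. Main tools

The first lemma accounts for the dependence between samples.

**Lemma 1.** *Let $h$ be bounded and measurable, with $\sup h<1$ and $\varphi\big(\frac1{1-h}\big)\le1$. Then*
$$E\exp\Big(\frac1{2\tau}\sum_{i=1}^mh(Z_i)\Big)\le1.$$

*Proof.* Put $Q=P^t$ and $Q_0=Q-\mu$, a nonnegative kernel of mass $\beta_1$. Let $w$ be bounded and $\bar w=w-\varphi(w)$. The functions $Qw$ and $Q_0\bar w$ differ by a constant, so Cauchy–Schwarz and invariance give
$$\operatorname{Var}_\varphi(Qw)\le\varphi\big((Q_0\bar w)^2\big)\le\beta_1\varphi\big(Q(\bar w^2)\big)=\beta_1\operatorname{Var}_\varphi(w).$$
Cauchy–Schwarz and the hypothesis also give $\varphi(w)^2\le\varphi((1-h)w^2)$. Hence
$$\varphi\big((Qw)^2\big)\le\beta_1\varphi(w^2)+\mu_0\varphi(w)^2\le\varphi\big((1-\mu_0h)w^2\big)\le\varphi\big(e^{-\mu_0h}w^2\big).$$
Thus the operator $Tv=Q(e^{\mu_0h/2}v)$ does not increase the $L^2(\varphi)$ norm.

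Split $\{1,\dots,m\}$ into its $t$ residue classes modulo $t$. For a class $I$ with $n\ge0$ elements, the Markov property gives
$$E\exp\Big(\frac{\mu_0}2\sum_{i\in I}h(Z_i)\Big)=\varphi(T^n1)\le1.$$
The exponent in the lemma is the average of these $t$ exponents, so convexity completes the proof. □

Put $\psi(M)=M+B+\ln(1+e^M)+\ln(1+e^B)$.

**Lemma 2.** *If $f$ is measurable and $\|f\|_\infty\le M$, then*
$$E\exp\Big(\frac{m\,S_j(f)}{12\tau\psi(M)}\Big)\le1,\qquad j=1,2.$$

*Proof.* Let $g=\ell(f,\cdot)-\ell(f_\varphi,\cdot)$, $D=\varphi(g)$ and $L=M+B$. Then $|g|\le L$ and $0\le D\le L$. Since $e^{-g}$ is a likelihood ratio, $\varphi(e^{-g})=1$.

For $v\le L$ we have $e^{-v}-1+v\ge v^2/(2+L)$. This follows from Taylor's formula for $v\le0$, and from $e^{-v}\ge(2-v)/(2+v)$ for $v\ge0$. Substituting $v=g$ and integrating gives $\varphi(g^2)\le(2+L)D$.

Now $S_j(f)$ is the sample mean of $\xi=D-2g$ or of $\xi=2g-3D$. In both cases
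$$\varphi(\xi)=-D,\qquad \xi\le3L,\qquad \varphi(\xi^2)=4\varphi(g^2)-3D^2\le(4L+8)D.$$
Let $c=6\psi(M)$. As $\ln(1+e^v)\ge\ln2+v/2$, we have $c\ge9L+8$. Therefore $h=\xi/c$ satisfies $h\le1/3$ and
$$\varphi\Big(\frac1{1-h}\Big)=1+\frac1c\,\varphi\Big(\xi+\frac{\xi^2}{c-\xi}\Big)\le1+\frac Dc\Big(\frac{4L+8}{c-3L}-1\Big)\le1.$$
Apply Lemma 1. □

Fix $U>0$. The constants $b$ and $d$ below are those of [3]:
$$b=\psi(\kappa U),\qquad d=\psi\big(\kappa\sqrt{R_\lambda/\lambda}\big),\qquad A=\frac{12\tau b}m,\qquad A'=\frac{12\tau d}m.$$

**Lemma 3.** *Let $u$ be a jointly measurable random function, independent of the sample, with $|u|\le\kappa U$. Put $\Lambda=A\ln E_ue^{S_1(u)/A}$, where $E_u$ averages over $u$ only. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Lambda+S_2(f_\lambda)\le(A+A')\ln(1/\delta).$$

*Proof.* Lemma 2, Fubini's theorem and (2.2) give $Ee^{\Lambda/A}\le1$ and $Ee^{S_2(f_\lambda)/A'}\le1$. By convexity, $Ee^{(\Lambda+S_2(f_\lambda))/(A+A')}\le1$. Apply Markov's inequality. □

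Write $[f]$ for $f$ truncated to the interval $[-\kappa U,\kappa U]$. Truncation does not increase pointwise distances to members of $\mathcal B_U$. Since the loss is 1-Lipschitz,
$$|S_1(f)-S_1(f')|\le E|f-f'|(X)+\frac2m\sum_{i=1}^m|f-f'|(X_i).\tag{3.1}$$
Cover $\mathcal B_U$ by $N=\mathcal N(r/U)$ balls of radius $r$, and let $u$ be uniform on their truncated centres. At each of these centres $S_1\le\Lambda+A\ln N$, so
$$S_1(f)\le\Lambda+3r+AC_s(U/r)^s\qquad(f\in\mathcal B_U).\tag{3.2}$$
Combine this with Proposition 1 and Lemma 3. With probability at least $1-\delta$, all admissible $f\in\mathcal B_U$ satisfy
$$D(f)+2\lambda\|f\|^2\le3R_\lambda+3r+AC_s(U/r)^s+(A+A')\ln(1/\delta).\tag{3.3}$$

### 3.3. Main results

**Theorem 1.** *Let $\{Z_i\}_{i=1}^m$ be a stationary ueMC sample, let $|f_\varphi|\le B$, and let $\mathcal H_K$ have complexity index $s$. Fix $\lambda,U>0$, $0<\delta<1$ and $\Gamma\ge\sqrt2\,\tau$, and put*
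$$\hat\varepsilon=\max\bigg\{\frac{112\,b\,\Gamma\ln(1/\delta)}m,\ \Big[\frac{112\,C_sU^sb\,\Gamma}m\Big]^{1/(1+s)}\bigg\}.$$
*Outside an event of probability at most $\delta$, if $f_{z,\lambda}\in\mathcal B_U$ then*
$$\mathcal E(f_{z,\lambda})-\mathcal E(f_\varphi)+2\lambda\|f_{z,\lambda}\|^2\le3R_\lambda+2\hat\varepsilon+\frac{112\,d\,\Gamma\ln(1/\delta)}m.\tag{3.4}$$

Under the proviso in (2.3) we may take $\Gamma=\|\Gamma_0\|^2$, which gives Theorem 1 of [3]. The condition $f_{z,\lambda}\in\mathcal B_U$ is implicit there, in the step from (3.8) to (3.9). By (2.2), it holds automatically when $U\ge\sqrt{(\ln2)/\lambda}$.

*Proof.* Write $\varepsilon=\hat\varepsilon$ and $H=C_s(U/\varepsilon)^s$. Since $13\cdot12<112\sqrt2$,
$$AH\le\frac\varepsilon{13},\qquad A\ln(1/\delta)\le\frac\varepsilon{13},\qquad 13A'\le\frac{112\,d\,\Gamma}m.\tag{3.5}$$
If $s\le2$, take $r=\varepsilon/2$ in (3.3). Its right side is then at most
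$$3R_\lambda+\Big(\frac32+\frac4{13}+\frac1{13}\Big)\varepsilon+A'\ln(1/\delta),\tag{3.6}$$
which proves (3.4).

For $s>2$, the choice $r=\varepsilon$ already gives (3.4) with $4\hat\varepsilon$ in place of $2\hat\varepsilon$. The rest of the proof serves only to recover the factor 2. We choose another $u$ in Lemma 3 so that
$$S_1(f)\le\Lambda+\tfrac32\varepsilon+4AH\qquad(f\in\mathcal B_U).\tag{3.7}$$
Used in place of (3.2), this gives (3.6) again.

*Case $\varepsilon\ge\kappa U$.* Take $u=0$, so that $\Lambda=S_1(0)$. For $f\in\mathcal B_U$ the loss lies in an interval of length $\kappa U$ with left endpoint $\ln(1+e^{-\kappa U})\ge\ln2-\kappa U/2$. Thus (3.7) follows from
$$S_1(f)-S_1(0)=\big(\mathcal E(f)-\mathcal E_z(f)\big)+\big(\ln2-\mathcal E_z(f)\big)\le\tfrac32\kappa U.\tag{3.8}$$

*Case $\varepsilon<\kappa U$.* The ball $\mathcal B_1$ has sup-norm diameter $2\kappa$, so $\mathcal N(r)\ge2$ for $r<\kappa$. Hence $C_s\ge\kappa^s\ln2$, and
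$$H\ge(\kappa U/\varepsilon)^s\ln2.\tag{3.9}$$
Choose a finite sup-norm $\varepsilon/10$-net inside $\mathcal B_U$. Let $W$ be a centred Gaussian vector in its span, with covariance $\rho^2I$ for the inner product of $\mathcal H_K$, where $\rho=\varepsilon/(2\kappa)$. Take $u=[W]$.

Each $W(x)$ is normal with standard deviation at most $\varepsilon/2$, so $E_W|W(x)|\le2\varepsilon/5$. If $v$ is a net point nearest to $f$, it follows that $E_W\big|[v+W](x)-f(x)\big|\le\varepsilon/2$ for all $x$. Shifting the Gaussian density by $v$, then using Jensen's inequality and (3.1), we obtain
$$\Lambda=A\ln E_W\exp\Big(\frac{S_1([v+W])}A-\frac{\langle v,W\rangle}{\rho^2}-\frac{\|v\|^2}{2\rho^2}\Big)\ge S_1(f)-\frac32\varepsilon-2A\Big(\frac{\kappa U}\varepsilon\Big)^2.$$
By (3.9) and $s>2$, we have $2(\kappa U/\varepsilon)^2\le4H$. This proves (3.7). □

The learning rate needs only (3.3).

**Theorem 2.** *Let the sample, $f_\varphi$ and $\mathcal H_K$ be as in Theorem 1. Suppose that $R_\lambda\le C_\beta\lambda^\beta$ for all $\lambda>0$, where $0<\beta\le1$. Take*
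$$\lambda=m^{-\vartheta},\qquad \vartheta=\frac2{(1+\beta)(1+s)}.$$
*For each $0<\delta<1$ there is a constant $\hat C$, independent of $m\ge1$, such that with probability at least $1-\delta$,*
$$\mathcal E(f_{z,\lambda})-\mathcal E(f_\varphi)\le\hat Cm^{-\beta\vartheta},\qquad \mathcal R(\operatorname{sgn}(f_{z,\lambda}))-\mathcal R(f_c)\le\sqrt{2\hat C}\,m^{-\beta\vartheta/2}.$$
*If also $|2\eta(X)-1|\ge\gamma>0$ almost surely, the second bound may be replaced by $(2\hat C/\gamma)m^{-\beta\vartheta}$.*

*Proof.* For $a\ge\max\{1,\sqrt{C_\beta}\}$, put
$$U=a\lambda^{(\beta-1)/2},\qquad r=Um^{-1/(1+s)}=a\lambda^\beta.$$
Then $U\ge1$ and $\|f_\lambda\|\le\sqrt{R_\lambda/\lambda}\le U$, so $d\le b\le2(\kappa+B+1)U$. Also $(U/m)(U/r)^s=r$ and $U/m\le r$. Hence, on the event of (3.3), all admissible $f\in\mathcal B_U$ satisfy
$$D(f)+2\lambda\|f\|^2\le Ca\lambda^\beta,$$
where $C$ depends on neither $m$ nor $a$. Fix $a$ so that also $a>C/2$.

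If $\|f_{z,\lambda}\|>U$, the segment from $f_\lambda$ to $f_{z,\lambda}$ contains an admissible $f$ of norm $U$. This gives $2a^2\lambda^\beta\le Ca\lambda^\beta$, a contradiction. So $f_{z,\lambda}\in\mathcal B_U$, and the first bound holds with $\hat C=Ca$.

For any $f\in\mathcal H_K$, let $G=\{\operatorname{sgn}(f)\ne f_c\}$. The excess misclassification error equals $E[|2\eta-1|\mathbf 1_G]$. On $G$ the number $1/2$ lies between $\eta$ and $\sigma(f)$, so (2.1) gives $E[(2\eta-1)^2\mathbf 1_G]\le2D(f)$. The excess error is therefore at most $\sqrt{2D(f)}$, and at most $2D(f)/\gamma$ under the additional assumption. □

**Corollary 1.** *For an arbitrary initial distribution, Theorem 2 remains valid. So does Theorem 1, provided $\delta\le1/2$ or $U\ge\sqrt{R_\lambda/\lambda}$. The latter condition includes every $U\ge\sqrt{(\ln2)/\lambda}$.*

*Proof.* The functions $h$ in Lemma 2 satisfy $h\le1/3$ and $\sup h-\inf h\le1/2$. In the proof of Lemma 1, let $v_n=T^n1$ and $\omega_n=\sup v_n-\inf v_n$. We have $\inf v_n\le\varphi(v_n)\le1$, and $v_{n+1}$ differs from $Q_0(e^{\mu_0h/2}v_n)$ by a constant. Therefore
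$$\omega_{n+1}\le\beta_1e^{\mu_0/6}\big(\sup v_n-e^{-\mu_0/4}\inf v_n\big)\le e^{-5\mu_0/6}(\omega_n+\mu_0/4).$$
By induction $\omega_n\le1/3$, so $v_n\le4/3$. Conditioning on the first point of each residue class now proves Lemma 2 with $\frac43e^{1/6}<e^{1/2}$ in place of 1. This adds $(A+A')/2$ to the bound in Lemma 3, which changes only the constant in Theorem 2.

For Theorem 1, the right side of (3.4) exceeds (3.6) by at least $\frac3{26}\varepsilon+12A'\ln(1/\delta)$. By (3.5), this absorbs the new term if $\delta\le1/2$.

Suppose instead that $U\ge\sqrt{R_\lambda/\lambda}$, so that $A'\le A$ and $f_\lambda\in\mathcal B_U$. If $\varepsilon<\kappa U$, then (3.5) and (3.9), which holds for every $s$, give $A\le\varepsilon/(13\ln2)<3\varepsilon/26$. The new term is again absorbed. If $\varepsilon\ge\kappa U$, compare $f_{z,\lambda}$ with $0$, and use (3.8) and $\mathcal E(f_\lambda)\ge\ln2-\kappa U/2$. For every sample this gives
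$$D(f_{z,\lambda})+2\lambda\|f_{z,\lambda}\|^2\le S_1(f_{z,\lambda})+2D_z(0)\le D(0)+\tfrac32\kappa U\le R_\lambda+2\varepsilon.\qquad\square$$

## 4. Counterexamples and sharpness

### 4.1. The misclassification rate

Theorem 2 of [3] uses the same $\lambda$ as above. It asserts a misclassification rate $m^{-\beta\vartheta+\epsilon}$ for every $\epsilon>0$ and large $m$, without a noise condition. The next result refutes this whenever $\epsilon<\beta\vartheta/2$.

**Theorem 3.** *For every $0<\beta\le1$ and $s>0$, there are a continuous kernel and a distribution satisfying the boundedness, complexity and approximation assumptions of Theorem 2, with the following property. For i.i.d. samples of size $m=2^{j^2}$, with $\lambda=m^{-\vartheta}$, and for any $\theta>\beta\vartheta/2$ and $C>0$,*
$$\Pr\big\{\mathcal R(\operatorname{sgn}(f_{z,\lambda}))-\mathcal R(f_c)>Cm^{-\theta}\big\}\to1\qquad(j\to\infty).$$

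*Proof.* Let $\mathcal X$ consist of $0$ and the pairs $x_{j1}=1/(2j-1)$, $x_{j2}=1/(2j)$ for $j\ge1$. Put
$$m_j=2^{j^2},\qquad \lambda_j=m_j^{-\vartheta},\qquad a_j=\lambda_j^{\beta/2},\qquad p_j=2^{-j-1}.$$
Give each point of the $j$th pair mass $p_j$. Set $f_\varphi(x_{j1})=11a_j$, $f_\varphi(x_{j2})=-a_j$ and $f_\varphi(0)=0$, so that $B=11$ suffices. Let $\mathcal H_K$ consist of the functions that vanish at $0$ and have
$$\|f\|^2=\sum_j\frac{p_j}{\lambda_j}\,q\big(f(x_{j1}),f(x_{j2})\big)<\infty,\qquad q(v_1,v_2)=\tfrac14(v_1^2-v_1v_2+v_2^2).$$

The kernel is block diagonal, and its $j$th block is $\lambda_j/p_j$ times a fixed matrix. It is continuous because $\lambda_j/p_j\to0$. Functions in $\mathcal B_1$ are uniformly $O(2^{-j})$ on the $j$th pair. A grid on the first $O(\ln(1/r))$ pairs therefore gives $\ln\mathcal N(r)=O(\ln^2(1/r))$ as $r\to0$, so the space has complexity index $s$.

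To bound $R_\lambda$, use the function equal to $f_\varphi$ on the pairs with $\lambda_j\ge\lambda$ and to zero elsewhere. A pair of the first kind contributes at most $34p_j\lambda\lambda_j^{\beta-1}$. Any other pair contributes at most $16p_j\lambda_j^\beta$, since the loss has second derivative at most $1/4$. Summing gives $R_\lambda\le17\lambda^\beta$.

Now take $m=m_j$ and $\lambda=\lambda_j$. Let $n_k$ be the number of observations at $x_{jk}$, and let $\bar y_k$ be their mean label. The empirical objective separates over pairs, so the values $v_k=f_{z,\lambda}(x_{jk})$ minimize
$$\sum_{k=1}^2\frac{n_k}{mp_j}\big(\ln(1+e^{v_k})-\bar y_kv_k\big)+q(v_1,v_2).$$
Since $\beta\vartheta<1$, we have $mp_ja_j^2\to\infty$. Chebyshev's inequality gives
$$\frac{n_k}{mp_j}=1+o_P(1),\qquad \bar y_k=\tfrac12+\tfrac14f_\varphi(x_{jk})+o_P(a_j).$$
The objective is uniformly strongly convex, and its gradient at zero is $O_P(a_j)$. Hence $v_k=O_P(a_j)$. Using $\sigma(v)=\frac12+\frac v4+O(|v|^3)$, the first-order conditions become
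$$3v_1-v_2=11a_j+o_P(a_j),\qquad 3v_2-v_1=-a_j+o_P(a_j).$$
Thus $(v_1,v_2)/a_j\to(4,1)$ in probability. With probability tending to one, $f_{z,\lambda}$ has the wrong sign at $x_{j2}$. Its excess misclassification error is then at least $p_j\tanh(a_j/2)=m^{-\beta\vartheta/2-o(1)}$. □

Replacing $f_\varphi$ by $\eta$ in the definition of $R_\lambda$ only decreases $R_\lambda$. The example therefore also meets the approximation hypothesis of [3] read literally.

### 4.2. The mixing constant

Without a proviso such as that in (2.3), inequality (3.4) can fail for $\Gamma=\|\Gamma_0\|^2$. Let $t$ be odd and let $X_i=(\zeta_i,\dots,\zeta_{i+t-1})$, where the $\zeta_i$ are independent fair signs. Let $f_\varphi(x)\in\{-1,1\}$ be the majority sign of $x$, and draw the labels conditionally independently with these log-odds. Then $P^t(z,\cdot)=\varphi$, so $\mu_0=1$ and $\|\Gamma_0\|^2=\sqrt2$ for every $t$.

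Take $K(x,x')=\mathbf 1\{f_\varphi(x)=f_\varphi(x')\}$. The space is two-dimensional, $R_\lambda\le2\lambda$, and $s=1$ is a complexity index with a constant independent of $t$. For $\lambda=m^{-1/2}$ and $U=m^{1/4}$, the estimator lies in $\mathcal B_U$, and the right side of (3.4) tends to zero as $m\to\infty$, uniformly in $t$.

For fixed $m$ and $t\to\infty$, however, all sample points have the same majority sign with probability tending to one. On that event $f_{z,\lambda}$ vanishes on the other half of $\mathcal X$, and (2.1) gives $D(f_{z,\lambda})\ge(\sigma(1)-\frac12)^2>\frac1{20}$.

## 5. Conclusions

Under the conventions of Section 2, the error bound of [3] follows from an $L^2$ contraction, the likelihood-ratio identity for the logistic loss, and one use of Markov's inequality. Under the approximation condition, convexity gives the rate $m^{-\beta\vartheta}$ for the excess logistic risk, with no loss in the exponent and no lower bound on $m$. For the misclassification error of the same estimator, the best exponent under these assumptions is $\beta\vartheta/2$. The exponent $\beta\vartheta$ is recovered when $\eta$ stays away from $1/2$.

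## Use of AI tools declaration

This article was written by an AI system.
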